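# A tight noise–iteration trade-off for constant-step Gaussian forward differences on Hölder-gradient functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibaev, Dvurechensky and Gasnikov analysed the Gaussian forward-difference method for non-convex functions on $\mathbb R^n$ with $\nu$-Hölder gradient, when function values carry adversarial errors of size $\delta$. We determine how far their bounds for reaching $\mathbb E\|\nabla f\|^2\le\varepsilon$ can be improved. Let $\nu\in(0,1]$ and $\delta_*=L_\nu^{-1/\nu}\varepsilon^{(1+\nu)/(2\nu)}$, where $L_\nu$ is the Hölder constant, and let $T$ be the initial gap divided by $\delta_*$. For large $n$ and $T$, with the best constant step and smoothing radius, the method needs $\Theta\big(T(n+n^3\delta^2/\delta_*^2)\big)$ iterations if $\delta\le c\delta_*/\sqrt n$. It needs at least $e^{c\sqrt n}$ iterations if $\delta\ge C\delta_*/\sqrt n$. The constants depend only on $\nu$, and the powers of $n$ do not depend on it. To match the lower bound for $\nu<1$, we show by a time-reversal argument that the iterates rarely visit the points where the gradient estimator has its worst variance.

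**Keywords:** zeroth-order optimization · lower bounds · inexact oracle · Hölder gradient · Gaussian smoothing

## 1 Introduction

When an objective is computed by a simulator or by an inner optimization routine, its values contain errors that averaging does not remove. A finite-difference method then faces a conflict. A short difference amplifies the errors, while a long one picks up the curvature of the objective. To choose the accuracy of the simulator, one needs to know how many iterations a given error level costs.

Shibaev, Dvurechensky and Gasnikov [1] studied this question for the method of Nesterov and Spokoiny [2],

$$x_{k+1}=x_k-h_kD(x_k,u_k)u_k,\qquad D(x,u)=\frac{\tilde f(x+\mu u)-\tilde f(x)}{\mu}.\tag{1}$$

Here the $u_k$ are independent standard Gaussian vectors, $|\tilde f-f|\le\delta$, and $\nabla f$ is $\nu$-Hölder. With a constant step they obtain $\min_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon$ for

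$$N=O\big(n^{2+\frac{1-\nu}{2\nu}}\varepsilon^{-\frac1\nu}\big),\qquad \delta=O\big(\varepsilon^{\frac{3+\nu}{4\nu}}n^{-\frac{3+7\nu}{4\nu}}\big).$$

For $\nu=1$ a separate argument gives $N=O(n/\varepsilon)$ with $\delta=O(\varepsilon n^{-5/2})$. They leave three questions open: the largest admissible noise, the trade-off between $\delta$ and $N$ in terms of $n$, and the existence of a rate that is continuous in $\nu$ and recovers [2] at $\nu=1$.

**Related works.** For Lipschitz gradients, the accuracy of (1) as a gradient estimator under bounded noise is studied in [3]. The survey [4] collects upper bounds for randomized finite-difference methods with inexact oracles. For non-smooth functions the second moment of a forward difference can be of order $n^2$. Duchi et al. [5] and Shamir [6] avoid this by changing the estimator, whereas we keep it.

With exact values and $\nu=1$, Xia and Yuan [7] prove that all methods need $\Omega(n/\varepsilon)$ evaluations in sufficiently high dimension; see also [8]. Limits on adversarial noise are known for convex problems [9, 10] and for second-order stationary points [11]. These results concern the best possible algorithm. We know of no earlier lower bound on the slowdown that noise causes in (1).

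**Our contributions.** Let $\nu\in(0,1]$, let $\Delta$ bound the initial gap, and put

$$\delta_*=L_\nu^{-1/\nu}\varepsilon^{\frac{1+\nu}{2\nu}},\qquad T=\Delta/\delta_*.$$

Assume that $n$ and $T$ exceed a constant depending on $\nu$. We prove that (1), with optimally chosen constant $h$ and $\mu$, needs

$$\Theta\Big(T\Big(n+n^3\frac{\delta^2}{\delta_*^2}\Big)\Big)\ \text{ iterations if }\ \delta\le\frac{c\,\delta_*}{\sqrt n},$$

and at least $e^{c\sqrt n}$ iterations if $\delta\ge C\delta_*/\sqrt n$.

This answers the three questions for the constant-step method. The noiseless rate is $n\varepsilon^{-(1+\nu)/(2\nu)}$. It survives exactly up to noise of order $\delta_*/n$, and polynomial complexity survives exactly up to order $\delta_*/\sqrt n$. For fixed $T$ and $\delta\le c\delta_*/\sqrt n$, we also show that no deterministic step schedule improves the dependence on $n$ by more than a factor $\log n$.

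The lower bounds use explicit instances. The matching upper bound is routine for $\nu=1$, but for $\nu<1$ the pointwise variance bound loses a power of $n$. We recover it by comparing the iterates with a Brownian motion and using Gaussian concentration in both directions of time. The use of both directions is modelled on the forward–backward decomposition of Lyons and Zheng [12].

Section 2 gives definitions and technical lemmas, whose proofs are in the Appendix. Section 3 proves the lower and upper bounds.

## 2 Forward differences, noisy oracle

### 2.1 Definitions

The norm on $\mathbb R^n$ is Euclidean. The more general Euclidean norms of [1] reduce to this case by a linear change of variables. An *instance* is a triple $(f,\tilde f,x_0)$ satisfying two assumptions.

**Assumption 1.** The function $\tilde f$ is Borel and $|\tilde f(x)-f(x)|\le\delta$ for all $x$.

**Assumption 2.** We have $\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu$ for all $x,y$, where $\nu\in(0,1]$. Moreover $f(x_0)-\inf f\le\Delta$.

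**Definition 1.** $N^*$ is the least $N$ for which some $\mu>0$ and some constant step $h_k=h>0$ give

$$\min_{0\le k<N}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon$$

on every instance. $N^*_{\rm var}$ is defined in the same way with an arbitrary deterministic sequence $h_k>0$. The parameters may depend on $n,\nu,L_\nu,\Delta,\varepsilon,\delta$.

Replacing $f,\tilde f$ by $af(\cdot/r),a\tilde f(\cdot/r)$, and $(h_k,\mu)$ by $(h_kr^2/a,r\mu)$, multiplies the iterates by $r$. It maps $(\varepsilon,L_\nu)$ to $(\varepsilon a^2/r^2,L_\nu a/r^{1+\nu})$ and preserves $T$ and $\delta/\delta_*$. We may therefore give $\varepsilon$ and $L_\nu$ any convenient positive values.

The letters $c,C$ denote positive constants that depend only on $\nu$ and may change between occurrences. For a standard Gaussian vector $u$, put

$$P_s\psi(x)=\mathbb E\,\psi(x+\sqrt s\,u),\qquad f_\mu=P_{\mu^2}f,\qquad b=\frac{f_\mu-f}{\mu}.$$

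We call $b$ the *offset*. It is the mean of the noiseless difference quotient. It does not bias the estimator $Du$, but it adds about $nb^2$ to its second moment.

### 2.2 Basic results

The first lemma shows that a long difference forces a short step. Put

$$\gamma=\frac{1+n\mu}{1+\sqrt n\,\mu}\in[1,\sqrt n].$$

**Lemma 1.** There is an absolute constant $K$ such that the following holds for large $n$. Run (1) with deterministic steps on $f=\tilde f=\sqrt{1+\|x\|^2}$ from a point with $\|x_0\|=1$. If $\mathbb E\|\nabla f(x_k)\|^2\le1/20$, then at least $cn\gamma^2$ of the steps $h_0,\dots,h_{k-1}$ are smaller than $K/(n\gamma^2)$.

The remaining lemmas serve the upper bound. They assume a constant step $h$ and

$$L_\nu=1,\qquad n\ge3,\qquad \max\{\delta,1/n\}\le\mu\le n^{-1/2}.\tag{2}$$

Put $\beta=n\mu\in[1,\sqrt n]$ and $\ell=(\mu\sqrt n)^\nu=\beta^\nu n^{-\nu/2}\le1$. Then

$$|b|\le\ell\sqrt n,\qquad \|\nabla b\|\le\ell/\mu,\qquad \ell\log n\le C\beta.\tag{3}$$

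The first two bounds are (E1) in Section A.2. The third holds because $n^{-\nu/2}\log n$ is bounded.

We replace $f_\mu$, the Lyapunov function of [1], by a dimension-free regularization in the spirit of Lasry and Lions [13]. It is used only in the analysis.

**Lemma 2.** One can write $f=g+w$, where $\nabla g$ is $1$-Lipschitz, $|w|\le1/2$ and $\|\nabla w\|\le5/2$.

**Lemma 3.** Put $G(x)=1+\|\nabla f(x)\|$. For every $x$,

$$\big\|\mathbb E[D(x,u)u]-\nabla f(x)\big\|\le2,\qquad \mathbb E\,|D(x,u)-b(x)|^4\le C\,G(x)^4.$$

Along the trajectory we write

$$G_k=G(x_k),\quad b_k=b(x_k),\quad t_k=-hD(x_k,u_k),\quad \sigma_k^2=h^2(G_k^2+b_k^2).$$

Thus $x_{k+1}=x_k+t_ku_k$. This increment is not Gaussian, because $t_k$ depends on $u_k$. The next lemma shows that it is close to a Brownian increment.

**Lemma 4.** The iterates can be realized together with a Brownian motion $B$ in a filtration $(\mathcal G_s)$ and stopping times $0=s_0<s_1<\cdots$, with the following properties. Put

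$$\tau_k=s_{k+1}-s_k,\qquad d_k=t_ku_k-(B_{s_{k+1}}-B_{s_k}).$$

Let $\mathcal F_k\subset\mathcal G_{s_k}$ be generated by everything drawn in steps $0,\dots,k-1$, and let $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Then $u_k$ is independent of $\mathcal F_k$, and:

1. $t_k^2\le\tau_k$ and $\mathbb E_k\tau_k^2\le C\sigma_k^4$;
2. $\mathbb E_k[\chi(\tau_k)d_k]=\mathbb E_k[\chi(\tau_k)t_ku_k]$ for every bounded Borel $\chi$;
3. $\mathbb E_k\|d_k\|^2\le C\sigma_k^2\log n$.

For a function with $1$-Lipschitz gradient, the offset is at most $\beta/2$ in absolute value. The last lemma says that a Hölder-gradient function behaves in the same way, on average, along a Brownian path with moderate drift. Put

$$J=\lceil n/\beta^2\rceil,\qquad S=J\mu^2\in[1/n,2/n],\qquad I_j=[j\mu^2,(j+1)\mu^2].$$

**Lemma 5.** Let $B$ be a $(\mathcal G_s)$-Brownian motion. Let $Y_s=Y_0+B_s+\int_0^sv$, with $Y_0$ measurable with respect to $\mathcal G_0$ and $v$ progressively measurable. Then

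$$\mathbb E\Big[\sum_{j=J}^{2J-1}\sup_{s\in I_j}b(Y_s)^2\,\Big|\,\mathcal G_0\Big]\le C\Big(n+\mathbb E\Big[\int_0^{2S}\|v_s\|^2ds\,\Big|\,\mathcal G_0\Big]\Big).$$

## 3 Complexity analysis

### 3.1 Lower bounds on the number of steps

**Theorem 1.** For every $\nu\in(0,1]$ there are $c,C>0$ such that, for $n,T\ge C$:

- **(a)** if $\delta\le\delta_*/\sqrt n$, then $N^*\ge cT\,(n+n^3\delta^2/\delta_*^2)$;
- **(b)** if $\delta\ge C\delta_*/\sqrt n$, then $N^*\ge e^{c\sqrt n}$;
- **(c)** if $\delta\le\delta_*/\sqrt n$, then $N^*_{\rm var}\ge c\,\big(n+n^3\delta^2/(\delta_*^2\log n)\big)$.

*Proof.* Each objective below, and that of Lemma 1, has a gradient that is bounded and Lipschitz with absolute constants. Hence the gradients are $\nu$-Hölder with an absolute constant $L\ge1$. Normalize so that $L_\nu=L$ and $\varepsilon=1/20$. Then $\delta_*\le1$ depends only on $\nu$, and $R:=\Delta-1\ge\max\{2,cT\}$.

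By Lemma 1, a constant step that succeeds on all instances satisfies

$$h<\frac{K}{n\gamma^2}\le\frac Kn.\tag{4}$$

Define a ramp $f(x)=\phi(x^{(1)})$, where $x^{(1)}$ is the first coordinate and

$$\phi'(s)=-\min\{1,(R+1-s)_+\}.$$

Its gap is at most $\Delta$ if $x_0^{(1)}\ge0$, and $\|\nabla f(x)\|=1$ if $x^{(1)}\le R$. Write $X_k$ and $U_k$ for the first coordinates of $x_k$ and $u_k$. Success at step $k$ requires

$$\mathbb P(X_k>R)\ge19/20.\tag{5}$$

**(a)** Let $x_0=0$, and suppose first that $\delta>0$. Put $M=\lfloor R/(2\delta)\rfloor$. The oracle is a continuous staircase $\tilde f(x)=\tilde\phi(x^{(1)})$. Outside $[0,2M\delta]$ we take $\tilde\phi=\phi$. On each interval $[2i\delta,2(i+1)\delta]$ with $0\le i<M$, the function $\tilde\phi$ has slope $0$ on the first half and slope $-2$ on the second half.

Then $|\tilde\phi-\phi|\le\delta$. Since $\tilde\phi$ is non-increasing and $2$-Lipschitz,

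$$0\le X_{k+1}-X_k\le2hU_k^2.$$

Call the middle third of a flat piece its *core*. Suppose that $[X_k,X_{k+1}]$ has positive length and meets a core. If $X_k$ is within $\delta/6$ of that core, the trial point must have left the flat piece, so $\mu|U_k|\ge\delta/6$. Otherwise $2hU_k^2\ge\delta/6$. In both cases

$$U_k^2\ge\Lambda:=\min\Big\{\frac{\delta^2}{36\mu^2},\frac{\delta}{12h}\Big\}.$$

So the expected length of cores traversed in one step is at most

$$\mathbb E[2hU_k^2;\,U_k^2\ge\Lambda]\le2he^{-\Lambda/4}\,\mathbb E\big[U_k^2e^{U_k^2/4}\big]\le6he^{-\Lambda/4}.$$

The cores have total length $M\delta/3\ge R/12$. Markov's inequality gives

$$\mathbb P(X_k>R)\le72\,k\,h\,e^{-\Lambda/4}/R.$$

For $\delta=0$ this also holds, with $\tilde\phi=\phi$ and $\Lambda=0$, because $0\le X_k$ and $\mathbb EX_k\le kh$.

Since $h\le K/n$,

$$e^{\Lambda/4}\ge c(1+\Lambda+\Lambda^2)\ge c\Big(1+\frac{n^2\delta^2}{(1+n\mu)^2}\Big).$$

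Combining these bounds with (4) and (5), success requires

$$k\ge cTn\Big(\gamma^2+\frac{n^2\delta^2}{(1+\sqrt n\mu)^2}\Big).$$

If $\mu\le n^{-1/2}$, this is at least $cT(n+n^3\delta^2)$. If $\mu>n^{-1/2}$, then $\gamma\ge\sqrt n/2$ and the bound is at least $cTn^2$. This suffices because $\delta\le n^{-1/2}$.

**(b)** The class of instances grows with $\delta$. So we may take $\delta=C_1/\sqrt n\le1$, where $C_1$ is a large absolute constant.

If $\mu\ge2/\sqrt n$, use $f=\tilde f=x^{(1)}(1-\|x\|^2)_+^2$ and $x_0=0$. Here $\|\nabla f(0)\|=1$. The method stays at the origin until $\|u_k\|^2<n/4$, an event of probability at most $e^{-cn}$. It therefore needs $ce^{cn}$ steps.

If $\mu<2/\sqrt n$, use the ramp with $x_0=0$ and

$$\tilde\phi(s)=\phi(s)+(\delta-2|s-\delta/2|)_+.$$

This function is $3$-Lipschitz and has slope $+1$ on $[0,\delta/2]$. Hence $Z_k=(X_{k+1}-X_k)/h$ satisfies $|Z_k|\le3U_k^2$. When $X_k\in[\delta/8,3\delta/8]$, we have $Z_k=-U_k^2$ unless $|U_k|>C_1/16$. For large $C_1$ the conditional mean of $Z_k$ is then at most $-1/2$.

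Use $e^y\le1+y+\frac12y^2e^{|y|}$. For a small absolute $\lambda>0$, the conditional mean of $e^{\lambda Z_k}$ is at most $1$ on this interval, and at most $2$ everywhere. Stop the chain when it first exceeds $3\delta/8$. The expectation of the stopped process $e^{\lambda X_k/h}$ increases by at most $2e^{\lambda\delta/(8h)}$ per step. Thus

$$\mathbb P\Big(\max_{j\le k}X_j>3\delta/8\Big)\le(1+2k)\,e^{-\lambda\delta/(4h)}.$$

By (4), $\delta/h\ge c\sqrt n$. Now (5) gives the claim for large $n$.

**(c)** Suppose that a schedule succeeds within $N$ steps. We may assume $N\le n^2$. Lemma 1 gives

$$N\ge cn\gamma^2\ge cn\min\{1+n^2\mu^2,\,n\}.$$

For $\delta>0$, start the staircase of part (a) at $X_0=\delta/2$. Whatever the steps are, the method does not move until $\mu|U_k|\ge\delta/2$. So (5) requires $2Ne^{-\delta^2/(8\mu^2)}\ge19/20$. Hence $\mu\ge c\delta/\sqrt{\log n}$, and the claim follows. ∎

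### 3.2 A matching upper bound

Assume (2), and put $H=\mathbb E\sum_{k<N}\sigma_k^2$. This is finite: $\nabla f$ grows at most linearly, so the iterates have moments of all orders.

Lemmas 2 and 3 give

$$\langle\nabla g(x_k),\mathbb E_k[D(x_k,u_k)u_k]\rangle\ge\tfrac12G_k^2-C,\qquad \mathbb E_k\big[t_k^2\|u_k\|^2\big]\le Cn\sigma_k^2.$$

Summing the descent inequality for the smooth function $g$, we obtain

$$\frac h2\,\mathbb E\sum_{k<N}G_k^2\le\Delta+1+CNh+CnH.\tag{6}$$

The pointwise bound $|b|\le\ell\sqrt n$ is attained, up to a constant, by $\|x\|^{1+\nu}$ at the origin. Inserting it into (6) leads to a rate $O(nT)$ only when $\ell\sqrt n=O(1)$, which requires $\delta=O(n^{-(1+\nu)/(2\nu)})$. For $\nu<1$ we need a better bound on $H$.

**Lemma 6.** There is $\theta_0=\theta_0(\nu)>0$ such that, if $h=\theta/(n\beta^2)$ with $\theta\le\theta_0$, then

$$nH\le C\Big(1+h\,\mathbb E\sum_{k<N}G_k+\theta h\,\mathbb E\sum_{k<N}G_k^2\Big).$$

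The constant $C$ does not depend on $\theta$.

*Proof.* Use the realization of Lemma 4. Let $A\ge1$ be a large constant, to be fixed at the end. Until then, $c$ and $C$ depend on neither $A$ nor $\theta$. All sums are over $k<N$.

*Step 1: reduction to large offsets.* The steps with $|b_k|<A(\beta+G_k)$ contribute to $H$ at most

$$CA^2h^2\,\mathbb E\sum(\beta^2+G_k^2).\tag{7}$$

For every other step, $\sigma_k\le2h|b_k|$. If $A$ is large, Lemma 3 and Markov's inequality give $|t_k|\ge h|b_k|/2$ with conditional probability at least $1/2$. So these steps satisfy

$$\mathbb P(\tau_k\ge\sigma_k^2/16\mid\mathcal F_k)\ge1/2.\tag{8}$$

By (3) they also satisfy $\sigma_k^2\le4h^2n\le S$, provided $\theta\le1/2$. Those among them with $s_k<S$ therefore contribute at most

$$32\,\mathbb E\sum_{s_k<S}\min\{\tau_k,S\}\le64S\le C/n.\tag{9}$$

It remains to treat

$$\mathcal K=\{k<N:\ |b_k|\ge A(\beta+G_k),\ s_k\ge S\}.$$

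Membership of $k$ in $\mathcal K$, and in each subset defined below, is $\mathcal F_k$-measurable.

*Step 2: comparison paths.* We follow the iterates with a path $Y_s=x_0+B_s+\int_0^sv$. On $[s_k,s_{k+1})$ the drift will be an $\mathcal F_k$-measurable function of time, and it vanishes after $s_N$. The lag $z_k=x_k-Y_{s_k}$ is $\mathcal F_k$-measurable and satisfies

$$z_0=0,\qquad z_{k+1}=z_k+d_k-\int_{s_k}^{s_{k+1}}v_s\,ds.$$

For each $i\ge0$, apply Lemma 5 with time origin $iS$, on the event $\{s_N>iS\}\in\mathcal G_{iS}$. These applications cover all blocks $I_j$ with $j\ge J$ that meet $[0,s_N]$. The probabilities of the events sum to at most $1+\mathbb Es_N/S\le1+CnH$. Each time belongs to at most two of the drift integrals.

Within a block, the weights $\min\{\tau_k/\mu^2,1\}$ of the steps starting there sum to at most $2$. Using (8) to pass from $\tau_k$ to $\sigma_k^2$, we conclude that

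$$\mathbb E\sum_{k\in\mathcal K}\min\Big\{\frac{\sigma_k^2}{\mu^2},1\Big\}\,b(Y_{s_k})^2\le C\Big(n+n^2H+\mathbb E\int\|v\|^2\Big).\tag{10}$$

We apply (10) with two different drifts. Call $k\in\mathcal K$ *short* if $\sigma_k\le\mu$, and *long* otherwise.

*Step 3: short steps.* Call a short step *lagging* if $\|z_k\|\ge\mu|b_k|/(2\ell)$. Take $v=nz_k/\|z_k\|$ during lagging steps and $v=0$ at all other times. Then $\mathbb E\int\|v\|^2\le Cn^2H$.

If a short step is not lagging, (3) gives $|b(Y_{s_k})|\ge|b_k|/2\ge A\beta/2$. By (10) and $\mu/\beta=1/n$, these steps contribute to $H$ at most

$$CA^{-2}(1/n+H).\tag{11}$$

For the lagging steps, put $\rho=A\mu\beta/(2\ell)$ and $\Psi(z)=\sqrt{\rho^2+\|z\|^2}$. By concavity of the square root,

$$\Psi(z+e)\le\Psi(z)+\frac{\langle z,e\rangle+\|e\|^2/2}{\Psi(z)}.$$

Apply this to $e=z_{k+1}-z_k$. At every step, Lemmas 3 and 4 and (3) give

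$$\|\mathbb E_kd_k\|\le2hG_k,\qquad \frac{\mathbb E_k\|d_k\|^2}{\rho}\le Cn\sigma_k^2\,\frac{\ell\log n}{A\beta^2}\le\frac{Cn\sigma_k^2}{A}.$$

At a lagging step, $\|z_k\|\ge\rho$. By (8), the drift contributes at most $-cn\sigma_k^2$ to the conditional mean of the linear term. Its contribution to the quadratic term is at most

$$\frac{n^2\,\mathbb E_k\tau_k^2}{\|z_k\|}\le Cn\sigma_k^2\cdot\frac{n\cdot\mu\cdot2h|b_k|}{\mu|b_k|/(2\ell)}\le C\theta\,n\sigma_k^2.$$

Here we used $\sigma_k^2\le\mu\cdot2h|b_k|$. For small $\theta$ it follows that

$$\mathbb E_k\Psi(z_{k+1})\le\Psi(z_k)+2hG_k+\frac CAn\sigma_k^2-cn\sigma_k^2\,\mathbf 1\{k\text{ lagging}\}.$$

Since $\Psi(z_N)\ge\Psi(z_0)$, the lagging steps contribute at most

$$\frac{Ch}{n}\,\mathbb E\sum G_k+\frac CAH.\tag{12}$$

*Step 4: long steps.* Now use a new comparison path. Put $r=\mu^2\log n$, and for every $k<N$ take

$$v_s=r^{-1}e^{-(s-s_k)/r}z_k\qquad\text{on }[s_k,s_{k+1}).$$

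With $\omega_k=1-e^{-2\tau_k/r}$ we have

$$z_{k+1}=e^{-\tau_k/r}z_k+d_k,\qquad \int_{s_k}^{s_{k+1}}\|v\|^2=\frac{\omega_k\|z_k\|^2}{2r}.$$

Every scalar random variable $\zeta$ satisfies Bessel's inequality $\|\mathbb E[\zeta u]\|^2\le\mathbb E\zeta^2$. Combine this with properties 1 and 2 of Lemma 4 and with $ye^{-2y}\le(1-e^{-2y})/2$:

$$2\,\mathbb E_k\langle e^{-\tau_k/r}z_k,d_k\rangle\le2\|z_k\|\big(\mathbb E_k[\tau_ke^{-2\tau_k/r}]\big)^{1/2}\le\tfrac12\|z_k\|^2\,\mathbb E_k\omega_k+r.$$

Therefore

$$\mathbb E_k\|z_{k+1}\|^2\le\|z_k\|^2-\tfrac12\|z_k\|^2\,\mathbb E_k\omega_k+r+C\sigma_k^2\log n.$$

Summation gives

$$\mathbb E\sum\omega_k\|z_k\|^2\le Cr\,(N+H/\mu^2),\qquad \mathbb E\int\|v\|^2\le C(N+n^2H).$$

At a long step, (8) gives $\mathbb E_k\omega_k\ge c/\log n$. Also $b_k^2\le2b(Y_{s_k})^2+2\ell^2\|z_k\|^2/\mu^2$. By (10) and (3),

$$\mathbb E\sum_{k\text{ long}}b_k^2\le C(n+n^2H+N)+C\ell^2\log^2n\,\Big(N+\frac H{\mu^2}\Big)\le C(n+n^2H+\beta^2N).$$

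Multiplying by $4h^2$, we see that the long steps contribute at most

$$C(1/n+\theta^2H+h^2\beta^2N).\tag{13}$$

*Step 5: conclusion.* Add (7), (9), (11), (12) and (13). The coefficient of $H$ on the right is at most $C(1/A+\theta^2)$. Fix $A$ and $\theta_0$ so that it is at most $1/2$. The lemma follows because $nh^2(\beta^2+G_k^2)\le2\theta hG_k^2$. ∎

**Theorem 2.** For every $\nu\in(0,1]$ there are $c,C>0$ with the following property. If $n\ge3$, $T\ge1$ and $\delta\le c\delta_*/\sqrt n$, then

$$N^*\le CT\,(n+n^3\delta^2/\delta_*^2).$$

Up to factors depending on $\nu$, suitable parameters are

$$\mu\asymp\frac{\max\{\delta,\delta_*/n\}}{\sqrt\varepsilon},\qquad h\asymp\frac{\delta_*}{\varepsilon\,(n+n^3\delta^2/\delta_*^2)}.$$

*Proof.* Under (2), insert Lemma 6 into (6). Bound the term $CG_k$ by $G_k^2/8+2C^2$, and fix $\theta\le\theta_0$ with $C\theta\le1/8$. This gives a constant $C_2=C_2(\nu)$ such that

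$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le C_2\Big(1+\frac{\Delta+1}{Nh}\Big).$$

Normalize so that $L_\nu=1$ and $\varepsilon=2C_2$. Then $\delta_*$ depends only on $\nu$, and the hypothesis gives $\delta\le n^{-1/2}$ for small $c$. So $\mu=\max\{\delta,1/n\}$ satisfies (2). Since $1/h=\theta^{-1}\max\{n,n^3\delta^2\}$, the choice $N=\lceil(\Delta+1)/h\rceil$ proves the theorem. ∎

The slowdown is caused by the one-sided difference. For a central difference, as used in [6], the offset cancels and Lemma 3 holds with $b$ replaced by $0$. Then (6), with $\mu=n^{-1/2}$ and $h=\theta/n$, gives $O(nT)$ iterations for all $\delta\le c\delta_*/\sqrt n$. At the top of this range, constant-step forward differences are therefore slower by a factor of order at least $n$, although both methods use two evaluations per step.

## 4 Conclusion

Table 1 compares our results with those of [1]. For the constant-step method, the Hölder exponent affects only the scale $\delta_*$ and the constants. In particular, for $\nu=1$ the noise compatible with the rate $O(n/\varepsilon)$ can be raised from order $\varepsilon n^{-5/2}$ to order $\varepsilon/n$, and no further.

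**Table 1.** Iterations of (1) with a constant step needed for $\mathbb E\|\nabla f\|^2\le\varepsilon$. The last three rows assume $\nu\in(0,1]$ and $n,T\ge C$.

| Source | Noise level | Iterations |
|---|---|---|
| [1], $\nu\in(0,1]$ | $O\big(\varepsilon^{\frac{3+\nu}{4\nu}}n^{-\frac{3+7\nu}{4\nu}}\big)$ | $O\big(n^{2+\frac{1-\nu}{2\nu}}\varepsilon^{-1/\nu}\big)$ |
| [1], $\nu=1$ | $O(\varepsilon n^{-5/2})$ | $O(n/\varepsilon)$ |
| Theorems 1, 2 | $\delta\le\delta_*/n$ | $\Theta(nT)$ |
| Theorems 1, 2 | $\delta_*/n\le\delta\le c\delta_*/\sqrt n$ | $\Theta(n^3T\delta^2/\delta_*^2)$ |
| Theorem 1 | $\delta\ge C\delta_*/\sqrt n$ | at least $e^{c\sqrt n}$ |

Our lower bound for variable steps lacks the factor $T$ and loses a logarithm. We do not know whether the constant-step bound holds for every schedule. We have not treated $\nu=0$, or the second criterion of [1], which measures $\|\nabla f_\mu\|$.

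## A Appendix

### A.1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** We track $V(x)=\|x\|^{-2}$. Consider one step of size $h$ from $x\ne0$ to $x'$. By rotation, assume $x=\rho e_1$ with $\rho>0$.

Condition on $a=|u^{(1)}|$ and $m=\|u\|^2$, and put $\xi=a^2/m$. Let $t_\pm$ be the values of $hD(x,u)$ for the two equally likely cases $u^{(1)}=\pm a$. Since

$$f(x+\mu u)=(1+\rho^2\pm2\mu\rho a+\mu^2m)^{1/2}\ge1,$$

we have $0\le t_+-t_-\le2h\rho a$. The two values of $V(x')/V(x)$ are

$$\Gamma_\pm=\frac1{1-\alpha_\pm+q_\pm},\qquad \alpha_\pm=\pm\frac{2t_\pm a}{\rho},\qquad q_\pm=\frac{t_\pm^2m}{\rho^2}.$$

As $\alpha_\pm^2=4\xi q_\pm$, we always have $\Gamma_\pm\le1/(1-\xi)$. This is the usual limit on progress along a random line; compare [14]. For large $n$, $\mathbb E(1-\xi)^{-2}\le C$ and $\mathbb P(\xi>1/64)\le e^{-cn}$. By Cauchy–Schwarz, the event $\{\xi>1/64\}$ contributes at most $n^{-2}$ to the mean ratio.

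Now let $\xi\le1/64$ and $q=\max\{q_+,q_-\}$. If $q\le1$, then $|\alpha_\pm|\le1/4$, and

$$\Gamma_\pm=\frac1{1-\alpha_\pm}-\frac{q_\pm}{(1-\alpha_\pm)(1-\alpha_\pm+q_\pm)}\le1+\alpha_\pm+\frac43\alpha_\pm^2-\frac{q_\pm}3\le1+\alpha_\pm-\frac{q_\pm}4.$$

The average of $\alpha_\pm$ is at most $2ha^2$. It is also at most $2\sqrt{\xi q}\le16\xi+q/16$. If instead $q>1$, one of $\Gamma_\pm$ is at most $4/7$ and the other is at most $64/63$. In both cases

$$\tfrac12(\Gamma_++\Gamma_-)\le1+\min\{2ha^2,16\xi\}-\tfrac1{16}\min\{q,1\}.$$

The middle term has mean at most $16\eta$, where $\eta=\min\{h,1/n\}$.

For large $n$, the event $\{1\le a\le2,\ n/2\le m\le2n\}$ has probability at least $1/4$ and implies $\xi\le1/64$. If $\rho\le1$, then on this event

$$\frac{t_+}h\ge\frac{2\rho+\mu n/2}{2\sqrt2+\mu\sqrt{2n}}\ge\frac{\rho\gamma}6,\qquad\text{so}\qquad q\ge\frac{nh^2\gamma^2}{72}.$$

If $\rho>1$, then $V(x)<1$. Hence there is an absolute $c_0\in(0,1)$ such that, for all $x\ne0$ and all $0\le\kappa\le c_0\min\{1,nh^2\gamma^2\}$,

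$$\mathbb EV(x')\le(1+16\eta+n^{-2}-\kappa)V(x)+\kappa.$$

Put $K=18/c_0$ and let $n\ge K$. There are two cases.

- If $h\ge K/(n\gamma^2)$, then $\eta\ge n^{-2}$ and $\kappa=18\eta$ is allowed. This gives $\mathbb EV(x')\le(1-\eta)V(x)+18\eta$. Such a step does not increase $\max\{\mathbb EV(x_k),18\}$.
- Otherwise take $\kappa=0$. The step multiplies this quantity by at most $1+17K/(n\gamma^2)$.

The quantity starts at $18$. Since $\|\nabla f\|^2=1/(1+V)$, Jensen's inequality shows that success requires $\mathbb EV(x_k)\ge19$. This takes at least $cn\gamma^2$ steps of the second kind. ∎

**Proof of Lemma 2.** We use the regularity of convex envelopes, as in [15]. Write $l_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$. By Young's inequality,

$$|f(y)-l_x(y)|\le\frac{\|y-x\|^{1+\nu}}{1+\nu}\le\frac{\|y-x\|^2+1}{2}.$$

Put $\Phi=f+\frac12\|\cdot\|^2$ and

$$F_+(y)=\inf_x\Big\{l_x(y)+\tfrac{\|y-x\|^2+1}2\Big\}+\tfrac12\|y\|^2,\qquad F_-(y)=\sup_x\Big\{l_x(y)-\tfrac{\|y-x\|^2+1}2\Big\}+\tfrac12\|y\|^2.$$

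Then $\Phi-\frac12\le F_-\le\Phi\le F_+\le\Phi+\frac12$. The function $F_-$ is a supremum of affine functions. So the convex envelope $F$ of $F_+$ lies between $F_-$ and $F_+$.

As an infimum of quadratics with Hessian $2I$, the function $F_+$ satisfies

$$F_+(y+e)+F_+(y-e)-2F_+(y)\le2\|e\|^2.$$

The envelope inherits this inequality: translate all points of a convex combination by $\pm e$. Thus the second differences of $g=F-\frac12\|\cdot\|^2$ are at most $\|e\|^2$ in absolute value. By mollification, $\nabla g$ exists and is $1$-Lipschitz.

Finally, $w=f-g$ satisfies $|w|\le1/2$. For a unit vector $e$, the Taylor bounds for $f$ and $g$ give

$$|\langle\nabla w(x),e\rangle|\le|w(x+e)-w(x)|+1+\tfrac12\le\tfrac52.\qquad∎$$

**Proof of Lemma 3.** We have

$$\mathbb E[Du]=\nabla f_\mu(x)+\mu^{-1}\,\mathbb E\big[(\tilde f-f)(x+\mu u)\,u\big].$$

By Bessel's inequality, the last term has norm at most $\delta/\mu\le1$. The first claim now follows from (E1).

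The variable $D-b$ differs by at most $2$ from $(f(x+\mu u)-f_\mu(x))/\mu$. This function of $u$ has mean zero, and its gradient has norm at most $\|\nabla f(x)\|+(\mu\|u\|)^\nu$. Since $\mu\sqrt n\le1$, (E2) gives the second claim. ∎

**Proof of Lemma 4.** Fix $x_k$ and drop the index $k$. Round $t$ away from zero:

$$\hat t=\frac{i\sigma}{\sqrt n},\qquad i=\operatorname{sgn}(t)\big(\lfloor\sqrt n\,|t|/\sigma\rfloor+1\big),\qquad \operatorname{sgn}(0)=1.$$

Let $p_i$ be the distribution of $i$. The law of $u$ given $i$ has relative entropy $\log(1/p_i)$ with respect to the standard Gaussian law. By (E3), it can be coupled with a standard Gaussian vector $u'$ so that

$$\mathbb E\big[\|u-u'\|^2\,\big|\,i\big]\le2\log(1/p_i).$$

Generate the step in the following order.

1. Draw $i$ from $(p_i)$ and set $\tau=\hat t^{\,2}$.
2. Set $u'=(B_{s_k+\tau}-B_{s_k})/\hat t$.
3. Draw $u$ from the coupling, conditionally on $(i,u')$.

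The draws use fresh uniform variables, independent of $B$, all of which are included in $\mathcal G_0$. Then $s_k+\tau$ is a stopping time. By the strong Markov property, $u'$ is standard Gaussian and independent of $\mathcal G_{s_k}$. So $u$ is standard Gaussian given $\mathcal F_k$, as required.

Property 1 follows from $|t|\le|\hat t|\le|t|+\sigma$ and Lemma 3. Property 2 follows from $d=tu-\hat tu'$ and $\mathbb E[u'|i]=0$.

For property 3, write $d=(t-\hat t)u+\hat t(u-u')$. Then

$$\mathbb E\|d\|^2\le2\sigma^2+4\sum_i\frac{i^2\sigma^2}{n}\,p_i\log\frac1{p_i}.$$

The inequality $p\log(q/p)\le q$, with $q=i^{-4}$, gives $p_i\log(1/p_i)\le4p_i\log|i|+i^{-4}$. Also $\log|i|\le\log n+|\hat t|/\sigma$. The sum is therefore at most

$$4\log n\;\mathbb E\hat t^{\,2}+\frac{4\,\mathbb E|\hat t|^3}{\sigma}+C\sigma^2\le C\sigma^2\log n.\qquad∎$$

**Proof of Lemma 5.** Condition on $\mathcal G_0$ and translate so that $Y_0=0$. Put $\mathcal E=\mathbb E\int_0^{2S}\|v\|^2$, which we may assume finite.

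*Entropy in both directions.* Let $Q$ be the law of $(Y_s)_{S\le s\le2S}$. Let $\mathbb W^+$ be the law of the same part of a Brownian motion started at $0$. Let $\mathbb W^-$ be the image of $\mathbb W^+$ under the reflection $s\mapsto3S-s$.

Given the endpoints, both $\mathbb W^\pm$ are Brownian bridges. Comparing the endpoint densities gives

$$\log\frac{d\mathbb W^+}{d\mathbb W^-}(y)=\frac{\|y_{2S}\|^2-\|y_S\|^2}{2S}.$$

Moreover $\mathbb E\|Y_{2S}\|^2\le4S(n+\mathcal E)$. With (E4) we obtain

$$\mathrm{KL}(Q\|\mathbb W^+)\le\mathcal E/2,\qquad \mathrm{KL}(Q\|\mathbb W^-)\le2n+3\mathcal E.$$

*Fluctuations.* Fix a $1$-Lipschitz function $\psi$ and times $s,s'\in I_j$. We call

$$\zeta=\frac{\psi(y_{s'})-P_{|s'-s|}\psi(y_s)}{\mu}$$

a fluctuation in block $j$. It is *forward* if $s'\ge s$ and *backward* otherwise.

Under $\mathbb W^+$, conditionally on the path up to time $s$, a forward fluctuation satisfies $\mathbb Ee^{\zeta^2/4}\le3$ by (E2). Let $M_j$ be the largest square among at most $m$ fixed forward fluctuations in block $j$. Conditioning block by block gives

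$$\mathbb E_{\mathbb W^+}\exp\Big(\frac14\sum_{j=J}^{2J-1}M_j\Big)\le(3m)^J.$$

The same holds for backward fluctuations under $\mathbb W^-$. By (E5), for at most $m$ fixed fluctuations of either kind per block,

$$\mathbb E_Q\sum_jM_j\le C\big(J\log(3m)+n+\mathcal E\big).\tag{14}$$

*Left endpoints.* Let $s=j\mu^2$ and $a=\mu^2/2$. The key identity is

$$P_{\mu^2}w(y_s)-w(y_s)=\big[P_a(P_aw)(y_s)-P_aw(y_{s+a})\big]+\big[P_aw(y_{s+a})-w(y_s)\big].$$

Up to the factor $-\frac52\mu$, the first bracket is a forward fluctuation and the second is a backward one. For the smooth part of $f$ we have $|P_{\mu^2}g-g|\le\mu^2n/2=\mu\beta/2$. Since $J\beta^2\le2n$, (14) gives

$$\mathbb E\sum_jb(Y_{j\mu^2})^2\le C(n+\mathcal E).$$

*Grid points.* Divide each block into $n^2$ equal cells. For a grid point $s+2a$ of the block starting at $s$,

$$b(y_{s+2a})-b(y_s)=\big[b(y_{s+2a})-P_ab(y_{s+a})\big]-\big[b(y_s)-P_ab(y_{s+a})\big].$$

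Each bracket is $\ell$ times a fluctuation of the $1$-Lipschitz function $\mu b/\ell$. By (14) and (3), the largest squares of these increments have expected sum over the blocks at most

$$C\ell^2(J\log n+n+\mathcal E)\le C(n+\mathcal E).$$

*Inside the cells.* If $s'$ lies in a cell of $I_j$ with left endpoint $s''$, then

$$|b(Y_{s'})-b(Y_{s''})|^2\le2\mu^{-2}\|B_{s'}-B_{s''}\|^2+2\int_{I_j}\|v\|^2.$$

By Doob's inequality, the supremum of $\|B_{s'}-B_{s''}\|^4$ over one cell has mean at most $C(\mu^2/n)^2$. So the supremum of $\|B_{s'}-B_{s''}\|^2$ over the $n^2$ cells of a block has mean at most $C\mu^2$. These terms add $C(J+\mathcal E)\le C(n+\mathcal E)$.

Adding the three contributions proves the lemma. ∎

### A.2 External results

Below, $u$ is a standard Gaussian vector in $\mathbb R^n$ and $\mathrm{KL}$ denotes relative entropy.

**(E1)** [1, Lemmas 1 and 3]. Under Assumption 2,

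$$\|\nabla f_\mu-\nabla f\|\le L_\nu(\mu\sqrt n)^\nu,\qquad |f_\mu-f|\le L_\nu(\mu\sqrt n)^{1+\nu}.$$

**(E2)** Gaussian concentration and the Poincaré inequality [16]. If $F$ is $1$-Lipschitz, then $\mathbb P(|F(u)-\mathbb EF(u)|>r)\le2e^{-r^2/2}$. If $F$ is continuously differentiable with polynomially growing gradient, then $\mathbb E|F(u)-\mathbb EF(u)|^4\le C\,\mathbb E\|\nabla F(u)\|^4$, with an absolute constant $C$.

**(E3)** Talagrand's inequality [17]. Any law $Q$ on $\mathbb R^n$ admits a coupling of $X\sim Q$ with $u$ such that $\mathbb E\|X-u\|^2\le2\,\mathrm{KL}(Q\|\mathcal N(0,I))$. Optimal couplings can be chosen measurably in a parameter [18, Corollary 5.22].

**(E4)** Entropy of a drift [19, Proposition 1]. Let $B$ be a Brownian motion and let $v$ be progressively measurable. The law of $B+\int_0^{\cdot}v$ has relative entropy at most $\frac12\mathbb E\int\|v\|^2$ with respect to Wiener measure. Restricting the path to a subinterval does not increase relative entropy.

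**(E5)** The Gibbs variational inequality. For probability measures $Q,\mathbb W$ and a measurable $F\ge0$,

$$\mathbb E_QF\le\mathrm{KL}(Q\|\mathbb W)+\log\mathbb E_{\mathbb W}e^F.$$
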